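# Pruning versus Retraining via Coresets and Convex Geometry: The Price of Keeping a Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets prune a ReLU layer with a multiplicative guarantee on every input, but known constructions require a bounded complexity measure. We ask what can be proved under the one assumption that cannot be avoided: that *some* layer of $m$ neurons, not necessarily taken from the original, approximates the given layer within a constant factor. We answer this for layers with non-negative outgoing weights. In fixed dimension $d$, such a layer has an $\varepsilon$-coreset of $O(m^{\lfloor d/2\rfloor}/\varepsilon^2)$ neurons. Hence pruning matches retraining up to a constant factor when $d\le3$. For every $d\ge4$, we show that $\Omega(m^{\lfloor d/2\rfloor})$ neurons may be needed, even if the narrow layer is very accurate and the pruned layer is allowed any constant distortion. When the dimension is unrestricted, the worst case is $(\varphi+o(1))^m$, where $\varphi$ is the golden ratio. The upper bounds combine a random polyhedron with McMullen's upper bound theorem. Up to a logarithmic factor, they are attained in polynomial time without knowing the narrow layer.

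## 1 Introduction and Background

A wide layer can be narrowed in two ways. *Pruning* keeps some of its neurons and reweights them. *Retraining* may use arbitrary new neurons; we use this word for fine-tuning, merging and distillation alike. Coreset guarantees concern the first operation, while reported accuracies are usually measured after the second [1, 2]. This paper determines how far apart the two can be on the same layer.

### 1.1 Coresets for Pruning

**Layers.** We consider the input to one neuron of the next layer, with non-negative incoming weights. Signed weights are handled by splitting, as in [1]. Since ReLU is positively homogeneous, the weights can be absorbed into the neurons. A *layer* of width $n$ is thus a list $P=(p_1,\dots,p_n)$ in $\mathbb R^d$, and it computes
$$f_P(x)=\sum_{i=1}^n(p_i^Tx)_+ .$$
Biases are stored in the last coordinate.

**Definition 1 (Coreset).** An $\varepsilon$-coreset of $P$ is a vector $u\in[0,\infty)^n$ such that $|\sum_iu_i(p_i^Tx)_+-f_P(x)|\le\varepsilon f_P(x)$ for all $x\in\mathbb R^d$. Its size is its number of non-zero entries.

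**The remaining assumption.** Some layers have no coreset smaller than themselves [2]. Tukan, Mualem and Maalouf [1] obtain small coresets from a single assumption, namely a bound on the complexity measure of [3],
$$\mu(P)=\sup_x f_P(-x)/f_P(x).$$
This assumption is far from necessary. Even a layer of $n$ identical neurons has $\mu=\infty$. The following assumption *is* necessary.

**Definition 2 (Surrogate).** For $\alpha\ge1$, a layer $Q$ is an $\alpha$-surrogate of $P$ if $f_Q\le f_P\le\alpha f_Q$ on $\mathbb R^d$.

After rescaling, an $\varepsilon$-coreset is a $\frac{1+\varepsilon}{1-\varepsilon}$-surrogate. Our question is the converse.

> If $P$ has a surrogate of width $m$, how many of its own neurons must be kept?

### 1.2 Our contribution

For fixed $\alpha>1$ and $\varepsilon\in(0,1)$, the answer is as follows; see Theorems 9 and 12.

| Dimension | Worst-case $\varepsilon$-coreset size, given an $\alpha$-surrogate of width $m$ |
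|---|---|
| $d\le3$ | $O(m)$ |
| fixed $d\ge4$ | $\Theta(m^{\lfloor d/2\rfloor})$ |
| unrestricted | $(\varphi+o(1))^m$, where $\varphi=(1+\sqrt5)/2$ |

The upper bounds **depend on neither $n$ nor $\mu$**, and they turn a crude surrogate into a coreset of any desired accuracy. The lower bounds hold for **every constant distortion**, and even when the kept neurons receive **arbitrary real weights**. For $m\ge Cd^2$, the upper and lower bounds both equal $\binom m{\lfloor d/2\rfloor}$ up to a factor polynomial in $d$.

## 2 Method

### 2.1 Preliminaries

**Notations.** The letters $C,c,C_0,C_1,\dots$ denote positive absolute constants, unless other parameters are declared fixed. The rank $r\ge1$ of $P$ is the dimension of its linear span. The *sensitivity* of $p_i$ is
$$s_i=\sup\{(p_i^Tx)_+ : f_P(x)\le1\}.$$

For the upper bounds we may assume $d=r$, by restricting the queries to the span of $P$ and projecting the surrogate onto it. A surrogate then spans $\mathbb R^r$, since a vector $x$ orthogonal to it has $f_P(\pm x)=0$. In particular its width satisfies $m\ge r$.

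**Theorem 3 (McMullen [7]).** For $M>k\ge1$, the largest number of vertices of a $k$-dimensional polytope with at most $M$ facets is
$$U(M,k)=\binom{M-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{M-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}.$$

We write $\Phi=U(m+1,r)$. The sum $\sum_j\binom{M-j}j$ is a Fibonacci number and lies in $[\varphi^{M-1},\varphi^M]$. Hence
$$\Phi\le\min\left\{2\binom m{\lfloor r/2\rfloor},\ \varphi^{m+2}\right\}.\tag{1}$$

### 2.2 Novelty - Poisson meets McMullen

A surrogate $g=f_Q$ can have order $m^{r-1}$ linear regions. Testing the neurons of $P$ on the extreme rays of these regions bounds the total sensitivity by the same order; see Section 2.5. To halve the exponent, we replace the set $\{g\le1\}$ by a random polyhedron with only $m$ facets.

**Definition 4 (Random cell).** Let $Q=(q_1,\dots,q_m)$, and let $E_1,\dots,E_m$ be independent exponential variables of mean $1$. The random cell of $Q$ is
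$$K=\{x: q_j^Tx\le E_j\text{ for all }j\}.$$
We denote its set of vertices by $V$.

This is the zero cell of a Poisson hyperplane process, whose relation to zonotopes is classical [8]. It contains each query of $\{g\le1\}$ with probability at least $1/e$. It has at most $\Phi$ vertices, and the average value of $g$ at a vertex is $r$. Its vertices can therefore stand in for all queries.

### 2.3 Our Pruning Scheme

The surrogate and its cell appear only in the analysis. The algorithm is sensitivity sampling [6] with exact sensitivities.

**Algorithm 1** (input: $P$ and $\varepsilon,\delta\in(0,1)$).

1. For each $i$, compute $s_i=\max\{p_i^Tx : y_k\ge p_k^Tx,\ y_k\ge0,\ \sum_ky_k\le1\}$. Set $T=\sum_is_i$.
2. Draw $N=\lceil CT\varepsilon^{-2}(r\log(2T)+\log(1/\delta))\rceil$ independent indices, choosing $i$ with probability $s_i/T$.
3. Starting from $u=0$, add $T/(Ns_i)$ to $u_i$ each time $i$ is drawn. Return $u$.

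### 2.4 Analysis

Throughout this section, $P$ has width $n$ and rank $r$, and $Q$ is an $\alpha$-surrogate of width $m$. We put $f=f_P$ and $g=f_Q$. The proofs are in Appendix B.

**Lemma 5.** The random cell has the following properties.

1. $\Pr[x\in K]=e^{-g(x)}$ for every $x$.
2. Almost surely, $K$ is a simple $r$-dimensional polyhedron, $|V|\le\Phi$, and $K=\operatorname{conv}V+R$, where $R=\{g=0\}$ is its recession cone.
3. For every integer $k\ge1$, $\ \mathbb E\sum_{v\in V}g(v)^k=r(r+1)\cdots(r+k-1)\,\mathbb E|V|$.

The first moment already controls Algorithm 1.

**Lemma 6 (Total sensitivity).** $\sum_is_i\le\alpha r\Phi$.

Independent sampling loses a factor $\log\Phi$. To remove it, we use the higher moments to bound the number of essentially different queries.

**Lemma 7 (Packing).** Let $\sigma>0$, $\nu\in(0,1]$, $I=\{i:s_i\le\sigma^2\}$ and $a(x)=((p_i^Tx)_+)_{i\in I}$. If $Y\subseteq\{f\le1\}$ satisfies $\|a(x)-a(x')\|_2>\nu\sigma$ for all distinct $x,x'\in Y$, then $|Y|\le\Phi\,(2\alpha r/\nu)^{C_1r}$.

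This allows a constant fraction of the neurons to be removed at a small cost.

**Lemma 8 (One round).** If $n\ge\alpha r\Phi$, there is $\chi\in\{-1,0,1\}^n$ with at least $n/200$ entries equal to $-1$, such that for all $x$,
$$\Big|\sum_i\chi_i(p_i^Tx)_+\Big|\le C\sqrt{\frac{\alpha r^2\log(2\alpha r)\,\Phi}{n}}\;f(x).$$

Our main upper bound follows.

**Theorem 9 (Coresets from surrogates).** Let $P$ have rank $r$ and an $\alpha$-surrogate of width $m$. Let $\varepsilon,\delta\in(0,1)$ and $\Phi=U(m+1,r)$.

1. $P$ has an $\varepsilon$-coreset of size $O\big(\alpha r^2\log(2\alpha r)\,\Phi/\varepsilon^2\big)$.
2. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-coreset of size $O\big(\alpha r\Phi\,(r\log(2\alpha r\Phi)+\log(1/\delta))/\varepsilon^2\big)$.

**Time analysis.** Algorithm 1 solves $n$ linear programs in $n+d$ variables. If $N\ge n$, it may simply return $P$. It thus runs in polynomial time and needs none of $Q$, $m$ and $\alpha$. Part 1 of the theorem is an existence statement.

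**Relation to the complexity measure.** The function $f(x)+f(-x)$ is a norm on $\mathbb R^r$. In an Auerbach basis it lies between $\|x\|_1/r$ and $\|x\|_1$. Hence a layer with finite $\mu$ has an $r(1+\mu)$-surrogate of width $2r$. So the assumption of [1] is a special case of ours, although in that case the specialized bounds [1, 5] depend better on $r$.

### 2.5 Extensions

**Restricted queries.** The next lemma enforces linear constraints on the query by adding neurons.

**Lemma 10.** Let $X=\{x:b_j^Tx\le0,\ j=1,\dots,M\}$ and $\pi(x)=\sum_j(b_j^Tx)_+$. Suppose that two layers compute $f$ and $g$, with $g\le f\le\alpha g$ on $X$ and $\alpha>1$. Then there are $\Lambda,\Lambda'>0$ such that $g+\Lambda\pi\le f+\Lambda'\pi\le\alpha(g+\Lambda\pi)$ everywhere.

The added neurons vanish on $X$. A surrogate that is valid only on $X$ therefore gives a coreset valid on $X$. In Theorem 9, $m$ becomes $m+M$, and $r$ becomes the rank of the enlarged layer. This covers queries in $\mathbb R^{d-1}\times\{1\}$ (with $M=1$) and non-negative queries (with $M=d$).

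**Surrogates with signed weights.** Suppose $0\le g\le f\le\alpha g$, where $g$ is a *real* combination of $m$ ReLUs. Their hyperplanes and the $r$ coordinate hyperplanes cut $\mathbb R^r$ into pointed cones on which $g$ is linear. These cones have at most $2\binom{m+r}{r-1}$ extreme rays in total.

Write a query as a conical combination of generators $v$ of its cone. Since $g(v)=0$ forces $f(v)=0$, we get $s_i\le\max_{v:\,g(v)>0}(p_i^Tv)_+/g(v)$. Hence $\sum_is_i\le2\alpha\binom{m+r}{r-1}$, and Algorithm 1 still applies.

## 3 Lower Bounds

For $\beta\ge1$, a *$\beta$-pruning* of $P$ is a function $f'(x)=\sum_iu_i(p_i^Tx)_+$ with **real** $u_i$, such that $f_P\le f'\le\beta f_P$ on $\mathbb R^{d-1}\times\{1\}$. Its size is the number of non-zero $u_i$. Dividing an $\varepsilon$-coreset by $1-\varepsilon$ gives a $\frac{1+\varepsilon}{1-\varepsilon}$-pruning.

**Overview of the construction.** We place one neuron at each vertex of a polytope. Just after it switches on, it is the only active vertex neuron, so a pruning cannot give it a large weight. Later all vertex neurons are active, and their total weight must be preserved. Many of them must therefore be kept.

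A retrained layer escapes this by keeping a small sample and lowering its biases slightly. An additional coordinate repeats the gadget at many scales, all of which share the facets of one polytope.

Formally, let $D\subset\mathbb R^k$, $k\ge1$, be a full-dimensional polytope with at most $M$ facets and with $N$ vertices. For each vertex $v$, choose an affine function $\ell_v$ that maps $D$ into $[0,1]$ and vanishes on $D$ only at $v$. Given affine functions $\tilde\ell_1,\dots,\tilde\ell_J$, put
$$B(y,u)=\frac1N\sum_v(u-\ell_v(y))_+,\qquad\tilde B(y,u)=\frac1J\sum_{j=1}^J(u-\tilde\ell_j(y))_+ .$$

**Lemma 11.** Let $\varepsilon\in(0,1)$, $\beta\ge1$ and $\theta=\varepsilon/(36\beta)$. Suppose that
$$|B(y,u)-\tilde B(y,u)|\le\theta u_+\quad\text{for all }(y,u)\in D\times\mathbb R.\tag{2}$$
Then, for every integer $H\ge1$, some layer in $\mathbb R^{k+2}$ has a $(1+\varepsilon)$-surrogate of width at most $M+1+H(J+1)$, while all its $\beta$-prunings have size at least $\varepsilon HN/(6000\beta)$.

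We apply the lemma to polytopes with many vertices.

**Theorem 12 (The price of a subset).** Let $\varepsilon\in(0,1)$ and $\beta\ge1$.

1. For $d\ge4$ and $m\ge C(d\beta/\varepsilon)^2$, some layer in $\mathbb R^d$ has a $(1+\varepsilon)$-surrogate of width at most $m$, while all its $\beta$-prunings have size at least
$$\frac{c\,\varepsilon^3}{\beta^3d}\binom m{\lfloor d/2\rfloor}.$$
2. For fixed $\varepsilon,\beta$ and $m\to\infty$, some layer has a $(1+\varepsilon)$-surrogate of width at most $m$, while all its $\beta$-prunings have size at least $(\varphi-o(1))^m$.

Together with Theorem 9 and (1), this proves the table in Section 1.2. In part 1, the surrogate consists of reweighted neurons of the original layer, some with a slightly lowered bias. Thus, fine-tuning only the biases already produces the full gap.

**On the complexity measure of the hard layers.** A large gap requires a large $\mu$, because coresets of size $\tilde O(\mu r/\varepsilon^2)$ always exist [5] and $r\le m$. Our construction nearly attains this limit.

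**Corollary 13.** Fix $\varepsilon$ and $\beta$. For arbitrarily large $\mu$, some layer $P$ with $\mu(P)\le\mu$ has a $(1+\varepsilon)$-surrogate of width $O(\log\mu)$, while all its $\beta$-prunings have size $\Omega(\mu/\log^2\mu)$.

## 4 Related work

**Coresets for ReLU.** Mussay et al. [2] give additive guarantees under norm bounds. Multiplicative guarantees in terms of $\mu$ appear in [1, 4], and Munteanu and Omlor [5] obtain size $\tilde O(\mu r/\varepsilon^2)$. These bounds are vacuous when $\mu=\infty$. The lower bounds of [2, 3] exhibit inputs that are hard to compress, without comparing subsets to new neurons. We know of no earlier bound on the best multiplicative ReLU coreset of a layer in terms of its best surrogate.

**Compression with new neurons.** Neurons can be merged by clustering zonotope generators [20, 21], or learned directly [22]. Theorems 9 and 12 measure how much such freedom can gain under a multiplicative guarantee.

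**Limits of neuron pruning.** Lower bounds are known for approximating a separate target by pruning a randomly initialized network [23, 24]. In our setting the target is the unpruned layer itself.

**Techniques.** Exponential rescaling, which turns sums into maxima, is standard in sketching [9]. Combining random sampling with the upper bound theorem goes back to Clarkson and Shor [10], and Lemma 7 is in the spirit of shallow packing lemmas [11]. Lemma 8 uses the Gaussian partial coloring argument of Giannopoulos [12]. Its use of chaining and repeated reduction follows work on zonotope approximation by Matoušek [13] and Siegel [14]; see also Reis and Rothvoss [15]. Those results measure error relative to the center of the zonotope, whereas our origin may lie on its boundary.

## 5 Conclusions and Future Work

The existence of a narrow surrogate is enough for provable, data-independent pruning. The cost of keeping the original neurons is governed by the maximal number of vertices of a polytope with $m$ facets.

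**Future work includes** (i) surrogates with signed weights, for which we only place the exponent between $\lfloor d/2\rfloor$ and $d-1$, (ii) the optimal dependence on $\alpha$ and $\varepsilon$, and (iii) the size of the gap in trained networks, since our hard layers use weights of very different magnitudes.

## A Coreset-Related Technical Details

Besides Theorem 3, the proofs use the following published results.

**Fact A (Sensitivity sampling [6, Theorem 5.5]).** Consider non-negative losses with total sensitivity $T$, whose weighted sublevel ranges have VC dimension $O(r)$. Sampling and reweighting as in steps 2 and 3 of Algorithm 1 gives an $\varepsilon$-coreset with probability at least $1-\delta$. For ReLU, the ranges are halfspaces on the rescaled neurons, so the hypothesis holds.

**Fact B (Uniform entropy [16, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]).** Let $a(x)=((p_i^Tx)_+)_{i\in I}$ with $p_i\in\mathbb R^r$. Suppose that $a(x)\le w$ coordinatewise for all $x\in Y$, and that these vectors are pairwise more than $\lambda$ apart in $\ell_2$. Then $|Y|\le(2+\|w\|_2/\lambda)^{C_0r}$, for an absolute integer $C_0$.

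**Fact C (Šidák [18]).** The standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

**Fact D (Approximations [17]).** A finite range space of VC dimension $O(k)$ has a multiset of $O(k/\theta^2)$ points that estimates the fraction of points in every range within $\pm\theta$.

**Fact E (Hoffman [19]).** For $X$ and $\pi$ as in Lemma 10, there is $L_X<\infty$ with $\operatorname{dist}(x,X)\le L_X\pi(x)$ for all $x$.

## B Proofs of Technical Results

### B.1 Proof of Lemma 5

**Claim 1.** We have $\Pr[q_j^Tx\le E_j]=e^{-(q_j^Tx)_+}$, and these events are independent.

**Claim 2.** The origin is interior to $K$, and $K$ contains no line because $Q$ spans $\mathbb R^r$. Its recession cone is $\{x:q_j^Tx\le0\ \forall j\}=R$, so $K=\operatorname{conv}V+R$.

If $r+1$ constraints were tight at one point, the corresponding $E_j$ would lie in a fixed proper subspace of $\mathbb R^{r+1}$. This has probability zero, so $K$ is simple.

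Adding the constraint $-\sum_jq_j^Tx\le\lambda$, with $\lambda$ large, makes $K$ bounded and keeps its vertices. Theorem 3 gives $|V|\le\Phi$.

**Claim 3.** Let $S$ index $r$ linearly independent neurons of $Q$, and let $Q_S$ be the matrix with these rows. The point $Q_S^{-1}E_S$ has density $|\det Q_S|\exp(-\sum_{j\in S}q_j^Tx)$ on the cone $\{Q_Sx>0\}$. Given that it equals $x$, it is a vertex with probability $\exp(-\sum_{j\notin S}(q_j^Tx)_+)$. Each vertex arises from exactly one $S$. Hence, for $k\ge0$,
$$\mathbb E\sum_{v\in V}g(v)^k=\int g(x)^ke^{-g(x)}\omega(x)\,dx,\qquad\omega(x)=\sum_S|\det Q_S|\,\mathbf 1[Q_Sx>0].$$

The function $\omega$ is invariant under positive scaling. So $\int_{\{g\le\lambda\}}\omega=W\lambda^r$ for some $W$, which is finite by the case $k=0$. The integral above therefore equals $Wr\,\Gamma(r+k)$. Comparing with $k=0$ proves the claim. ∎

### B.2 Proof of Lemma 6

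Since $f\le\alpha g$, we have
$$p_i^Tx\le0\quad\text{for all }x\in R\text{ and all }i.\tag{3}$$

Fix $x$ with $0<f(x)\le1$, so that $0<g(x)\le1$. Let $Z=\sup\{\lambda\ge0:\lambda x\in K\}$. By Lemma 5(1), $Z$ is exponential with mean $1/g(x)\ge1$. Since $Zx\in\operatorname{conv}V+R$, (3) gives $Z(p_i^Tx)_+\le\sum_{v\in V}(p_i^Tv)_+$.

Taking expectations, and then the supremum over $x$, yields $s_i\le\mathbb E\sum_v(p_i^Tv)_+$. By Lemma 5,
$$\sum_is_i\le\mathbb E\sum_vf(v)\le\alpha\,\mathbb E\sum_vg(v)\le\alpha r\Phi.\qquad∎$$

### B.3 Proof of Lemma 7

We may assume that $Y$ is finite.

**Covering the cell.** For a non-empty face $F$ of $K$, let $b(F)$ be a vertex of $F$ that minimizes $g$. A *flag* is a chain of faces $\{v\}=F_0\subset\dots\subset F_r=K$ with $\dim F_l=l$. Its *piece* is
$$\operatorname{conv}\{b(F_0),\dots,b(F_r)\}+R.$$
Since $v\in F_l$, we have $g(b(F_l))\le g(v)$ for all $l$. Since $K$ is simple, each vertex starts exactly $r!$ flags.

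The pieces cover $K$. To see this, we show by induction on $l$ that each point $x$ of an $l$-face $F$ lies in $\operatorname{conv}\{b(F_0),\dots,b(F_l)\}+R$, for some chain ending at $F$. If $x-b(F)\in R$, any chain works, and this includes the case $l=0$. Otherwise the ray from $b(F)$ through $x$ leaves $F$ at a point $x'$ of a facet of $F$. Then $x\in[b(F),x']$, and we apply the induction hypothesis to $x'$.

**Counting in one piece.** Fix a flag that starts at $v$. For $i\in I$, set
$$w_i=\min\Big\{\sigma^2,\ \sum_{l=0}^r(p_i^Tb(F_l))_+\Big\}.$$
By (3) and the definition of $I$, every $x\in Y$ in this piece satisfies $a(x)\le w$. Moreover,
$$\|w\|_2^2\le\sigma^2\sum_lf(b(F_l))\le\sigma^2(r+1)\alpha g(v).$$
Let $k=C_0r$. By Fact B, the number of points of $Y$ in the piece is at most
$$\Big(2+\sqrt{(r+1)\alpha g(v)}/\nu\Big)^k\le(4\alpha r/\nu)^k(1+g(v))^k.$$

**Averaging.** Each $x\in Y$ has $g(x)\le1$, so it lies in $K$ with probability at least $1/e$. Using $(1+g)^k\le2^k(1+g^k)$ and Lemma 5,
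$$\frac{|Y|}e\le\mathbb E|Y\cap K|\le r!\,(8\alpha r/\nu)^k\big(1+(r+k)^k\big)\Phi.$$
Since $2\alpha r/\nu\ge2r$, the lemma follows for a large enough $C_1$. ∎

### B.4 Proof of Lemma 8

Put $\sigma^2=2\alpha r\Phi/n$ and $L=r\log(2\alpha r)$. Define $I$ and $a(x)$ as in Lemma 7. By Lemma 6, $n':=|I|\ge n/2\ge\Phi/2$. Let $A=\{a(x):f(x)\le1\}$. Every $a\in A$ satisfies $\|a\|_2^2\le\|a\|_\infty\|a\|_1\le\sigma^2$.

**Chaining.** Let $A_0=\{0\}$. For $j\ge1$, let $A_j$ be a maximal subset of $A$ with pairwise distances greater than $2^{-j}\sigma$. Lemma 7 gives $|A_j|\le\Phi e^{2C_1jL}$. Each $a\in A_j$ has a parent $a^-\in A_{j-1}$ within distance $2^{1-j}\sigma$. With $\lambda_j=C_2\sqrt{jL}$, define the symmetric convex set
$$\mathcal S=\{y\in\mathbb R^I:|y^T(a-a^-)|\le\lambda_j2^{1-j}\sigma\ \text{ for all }j\ge1,\ a\in A_j\}.$$
Summing along parents, and using the density of $\bigcup_jA_j$ in $A$, we obtain
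$$|y^Ta|\le\sigma\sum_j\lambda_j2^{1-j}\le C\sigma\sqrt L\quad\text{for all }y\in\mathcal S,\ a\in A.\tag{4}$$

Let $\gamma$ be the standard Gaussian measure. For large $C_2$, Fact C gives
$$\gamma(\mathcal S)\ge\prod_j(1-e^{-\lambda_j^2/2})^{|A_j|}\ge\exp\Big(-2\sum_j|A_j|e^{-\lambda_j^2/2}\Big)\ge e^{-\Phi/100}\ge e^{-n'/50}.$$

**Partial coloring.** By the symmetry of $\mathcal S$, we have $\gamma(\mathcal S+\xi)\ge e^{-n'/2}\gamma(\mathcal S)$ for every $\xi\in\{\pm1\}^I$. The measures of these translates sum to at least $2^{n'}e^{-0.52n'}\ge e^{n'/6}$. So some point lies in at least $e^{n'/6}$ of them.

A Hamming ball of radius $n'/50$ has at most $(50e)^{n'/50}<e^{n'/6}$ elements. Hence two of these sign vectors, $\xi$ and $\xi'$, differ in more than $n'/50$ coordinates. Their translates intersect, so $\chi=(\xi-\xi')/2\in\mathcal S$.

Replacing $\chi$ by $-\chi$ if needed, at least $n'/100\ge n/200$ of its entries equal $-1$. Extend $\chi$ by zeros outside $I$. The claimed inequality follows from (4) by homogeneity. When $f(x)=0$, both of its sides vanish. ∎

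### B.5 Proof of Theorem 9

Part 2 follows from Lemma 6 and Fact A.

For part 1, let $n_*=C_3\alpha r^2\log(2\alpha r)\Phi/\varepsilon^2$, with $C_3$ large. Starting from $P_0=P$, we build layers $P_k$ of width $n_k$ that satisfy $f/2\le f_{P_k}\le2f$. Such a layer has rank $r$, and $Q/2$ is a $4\alpha$-surrogate of it.

While $n_k>n_*$, apply Lemma 8 to $P_k$, multiply its $i$th neuron by $1+\chi_i$, and discard the zero neurons. Then $n_{k+1}\le\frac{199}{200}n_k$ and $|f_{P_{k+1}}-f_{P_k}|\le\eta_kf_{P_k}$, where
$$\eta_k\le C\varepsilon\sqrt{n_*/(C_3n_k)}.$$

The widths decrease geometrically and exceed $n_*$. So for large $C_3$, every partial sum of the $\eta_k$ is at most $\varepsilon/2$. The accumulated factor therefore lies in $[1-\varepsilon/2,e^{\varepsilon/2}]$. This maintains the invariant and shows that the final layer is an $\varepsilon$-coreset of size at most $n_*$. ∎

### B.6 Proof of Lemma 10

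The functions $f$ and $g$ are Lipschitz. By Fact E, there is $L>0$ such that $g\le f+L\pi$ and $f\le\alpha g+L\pi$ everywhere. Take $\Lambda=2L/(\alpha-1)$ and $\Lambda'=\Lambda+L$. ∎

### B.7 Proof of Lemma 11

**Construction.** Fix an interior point $y_0$ of $D$. By compactness, there is $\kappa\in(0,1)$ such that the caps $\{y\in D:\ell_v(y)\le\kappa\}$ are pairwise disjoint and miss $y_0$. Let $\eta=\varepsilon/9$. Choose any $\tau>0$ small enough that
$$\tau\le\theta\kappa/2\qquad\text{and}\qquad\rho:=\eta N/\tau\ge2000\beta/\kappa.$$
Define
$$G(y,u)=\frac{(u-\tau)_+}{4\beta}+B(y,u),\qquad\tilde G(y,u)=\frac{(u-\tau)_+}{4\beta}+\tilde B(y,u-\tau),$$
$$f_0(y,z)=1+\sum_{h=1}^H\rho^hG(y,z-4h),\qquad g_0(y,z)=1+\sum_{h=1}^H\rho^h\tilde G(y,z-4h).$$

These are the values at $t=1$ of two layers on queries $(y,z,t)\in\mathbb R^{k+2}$, where the constant $1$ is the neuron $t_+$. The second layer has width $1+H(J+1)$. We call the $h$th summand *level $h$*.

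**The surrogate is accurate.** Let $y\in D$. The difference $B(y,u)-B(y,u-\tau)$ is non-negative, and we bound it in three cases.

- If $u\le0$, it is zero.
- If $0<u\le\kappa$, at most one vertex contributes, so it is at most $\tau/N$.
- If $u>\kappa$, it is at most $\tau\le\theta(u-\tau)$.

Together with (2), this gives
$$|G(y,u)-\tilde G(y,u)|\le\frac\tau N\mathbf 1[u>0]+2\theta(u-\tau)_+.$$
Since $\rho\tau/N=\eta$ and $\theta=\eta/(4\beta)$,
$$|f_0-g_0|\le\eta\sum_{h=1}^H\rho^{h-1}\mathbf 1[z>4h]+2\eta f_0\le3\eta f_0.$$
In the last step, the term $h=1$ is charged to the constant neuron. The term $h\ge2$ is charged to level $h-1$, because $z>4h$ implies $G(y,z-4(h-1))\ge1$.

Hence $g_1=g_0/(1+\varepsilon/3)$ satisfies $g_1\le f_0\le(1+\varepsilon)g_1$ on $D\times\mathbb R\times\{1\}$. By homogeneity and continuity, the same holds on the cone $X=\{(y,z,t):t\ge0,\ y\in tD\}$.

As $D$ is bounded and has an interior point, its homogenized facet inequalities imply $t\ge0$, so they define $X$. Apply Lemma 10 to these inequalities. Our hard layer is $f=f_0+\Lambda'\pi$, and $g_1+\Lambda\pi$ is a surrogate of the stated width.

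**Every pruning is large.** Let $f'$ be a $\beta$-pruning of $f$. Fix a level $h$, and consider the queries $(y,4h+u,1)$ with $y\in D$ and $u\in[-2,2]$. On them, the neurons of $\pi$ and of the higher levels vanish, and those of the lower levels are affine. Thus
$$\rho^{1-h}f=A(y,u)+\rho\,G(y,u),$$
$$\rho^{1-h}f'=A'(y,u)+c_0(u-\tau)_++\sum_vc_v(u-\ell_v(y))_+,$$
where $A$ and $A'$ are affine and $c_0,c_v$ are real. Let $n_h$ be the number of non-zero $c_v$.

Since $\rho\ge2$ and $G(y,u)\le2u_+$,
$$0\le A\le1+\sum_{i\ge1}2^{1-i}(8i+4)=41.$$
For $u\le0$, level $h$ is inactive, so $0\le A'\le41\beta$ there. The identity $A'(y,u)=2A'(y,0)-A'(y,-u)$ then gives $-41\beta\le A'\le82\beta$ on the whole range. We now test three kinds of queries.

1. At $(y,u)=(v,\tau)$, the only active neuron of level $h$ is that of $v$, and $\rho G=\eta\le1$. The inequality $f'\le\beta f$ gives $c_v\tau\le83\beta$, that is,
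$$c_v\le\frac{83\beta\rho}{\eta N}.$$

2. At $(y_0,\kappa)$, the only active neuron of level $h$ is $(u-\tau)_+$. Hence $c_0(\kappa-\tau)\le82\beta+\rho(\kappa-\tau)/4$. Since $\kappa-\tau\ge\kappa/2$,
$$c_0\le\frac\rho4+\frac{164\beta}\kappa.$$

3. At $(y_0,2)$ we have $G\ge1$. The inequality $f\le f'$ gives
$$\rho\le82\beta+2\Big(\frac\rho4+\frac{164\beta}\kappa\Big)+\frac{166\beta\rho\,n_h}{\eta N}\le\frac{3\rho}4+\frac{166\beta\rho\,n_h}{\eta N}.$$

Therefore $n_h\ge\eta N/(664\beta)\ge\varepsilon N/(6000\beta)$. Summing over the $H$ levels proves the lemma. ∎

### B.8 Proof of Theorem 12

**Claim 1.** Let $a=\lfloor d/2\rfloor\ge2$, $k=2a-2$ and $M=m-\lfloor m/a\rfloor$. By Theorem 3, there is a $k$-dimensional polytope $D$ with at most $M$ facets and $N\ge\binom{M-a+1}{a-1}$ vertices.

The ranges $\{v:\ell_v(y)<u\}$ are halfspaces in the coefficients of $\ell_v$, so their VC dimension is at most $k+2$. Fact D gives $J=O(a\beta^2/\varepsilon^2)$ of the functions $\ell_v$, possibly with repetitions, that estimate all these ranges within $\theta$. We take them as the $\tilde\ell_j$. Since $(u-\ell)_+=\int_0^u\mathbf 1[\ell<u']\,du'$ for $u,\ell\ge0$, condition (2) holds.

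For large $C$, the hypothesis on $m$ gives $m\ge4a^2$ and $m/a\ge4(J+1)$. Set
$$H=\left\lfloor\frac{\lfloor m/a\rfloor-1}{J+1}\right\rfloor\ge\frac m{8aJ}.$$
The surrogate of Lemma 11 then has width at most $m$. Moreover,
$$\frac N{\binom{m-1}{a-1}}\ge\Big(\frac{M-2a}m\Big)^{a-1}\ge\Big(1-\frac3{2a}\Big)^{a-1}\ge e^{-3}.$$
Since $\frac ma\binom{m-1}{a-1}=\binom ma$, we get $HN\ge\binom ma/(8e^3J)$. Lemma 11 now gives the claim in dimension $2a$. For odd $d$, insert an unused coordinate.

**Claim 2.** Fix $\psi\in(1,\varphi)$. For large $M_0$, some $j$ satisfies
$$\binom{M_0-j}j\ge\varphi^{M_0-1}/M_0\ge\psi^{M_0}.$$
Necessarily $1\le j<M_0/2$. By Theorem 3, some polytope $D_0\subset\mathbb R^{2j}$ has at most $M_0$ facets and at least $\psi^{M_0}$ vertices. Fix functions $\ell^0_v$ for it as in Section 3.

Let $D=D_0^q$. For a vertex $v=(v_1,\dots,v_q)$, put $\ell_v(y)=\frac1q\sum_i\ell^0_{v_i}(y_i)$. We take $J=1$ and $\tilde\ell=\mathbb E_v\ell_v$, where $v$ is a uniformly random vertex.

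Since $D_0$ has at least two vertices, $\tilde\ell\ge b$ on $D$, for some $b>0$ that depends only on $D_0$ and its functions. The $v_i$ are independent, so $\mathbb E_v|\ell_v(y)-\tilde\ell(y)|\le q^{-1/2}$. There are two cases.

- If $u\ge b/2$, then $|B-\tilde B|\le q^{-1/2}\le2u/(b\sqrt q)$.
- If $u<b/2$, then $\tilde B=0$, and Markov's inequality gives $B\le u_+\Pr[\ell_v(y)<b/2]\le2u_+/(b\sqrt q)$.

So (2) holds for large $q$. Take $q=\lfloor(m-3)/M_0\rfloor$ and $H=1$. Lemma 11 gives a surrogate of width at most $m$, and a lower bound of $\varepsilon\psi^{m-3-M_0}/(6000\beta)$ on every $\beta$-pruning. As $\psi<\varphi$ was arbitrary, the claim follows. ∎

### B.9 Proof of Corollary 13

Constants here may depend on $\varepsilon$ and $\beta$. Use the preceding product construction with $D=[0,1]^k$, $\ell_v(y)=\|y-v\|_1/k$ on $D$, and $H=J=1$. For large $k$ we may take $y_0$ to be the center, $\kappa=1/(3k)$ and $\tau=\theta\kappa/2$. Then $\rho=\Theta(k2^k)$.

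Here $\pi=\sum_i\big((-y_i)_++(y_i-t)_+\big)$. Replacing $t$ by $t_+$ and clipping each $y_i$ to $[0,t_+]$ moves a query into $X$, by $\ell_1$-distance at most $2\pi$. The functions $f_0$ and $g_1$ are $O(\rho)$-Lipschitz in $\ell_1$. So in Lemma 10 we may take $1\le\Lambda'=O(\rho)$.

Add the neuron $(-z)_+$ to both the layer and its surrogate. It vanishes on all queries used in the lower bound of B.7. The surrogate now has width $2k+4$, and every $\beta$-pruning still has size $\Omega(2^k)$.

Finally, for $x=(y,z,t)$,
$$c\|x\|_\infty\le t_++\pi+(-z)_++(z-(4+\tau)t)_+\le f(x)\le O(k\rho)\,\|x\|_\infty.$$
Hence $\mu(P)=O(k^22^k)$, which proves the corollary. ∎
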